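# Ekeland's principle for coupled systems of equilibrium problems and parabolicity of networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite or countable systems of equilibrium problems on complete metric spaces, with players interacting along a connected graph of bounded degree. The functions are lower semicontinuous and bounded below in the deviation, their sums vanish along cycles of unilateral moves, and the coupling has a modulus of continuity $\omega$ that is sublinear at infinity. Neither convexity nor compactness is assumed. We give a necessary and sufficient condition on the graph and on $\omega$ for Ekeland's principle to hold for all such systems. For Hölder couplings of exponent $1-1/p$, $1<p<\infty$, the condition is that the graph be $p$-parabolic; for exponent $1/2$, it is that the simple random walk be recurrent. On $\mathbb Z^N$, $N\ge2$, and for concave $\omega\not\equiv0$, it is $\int_0^1\omega^{-N/(N-1)}=\infty$. On closed subsets of Euclidean spaces the principle holds for every graph of bounded degree. There, for Hölder couplings, a capacity gives the worst-case distance from an approximately optimal point to an $\varepsilon$-equilibrium, up to constants independent of the number of players.

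*Keywords:* System of equilibrium problems; Ekeland's principle; Approximate solution; Potential game; Parabolic network

## 1. Introduction

Let $I$ be a finite or countable set of players, let $(D_i,d_i)$ be nonempty complete metric spaces, and put $D=\prod_iD_i$. Given functions $f_i:D\times D_i\to\mathbb R$, the associated system of equilibrium problems asks for

$$\bar x\in D\quad\text{such that}\quad f_i(\bar x,y_i)\ge0,\quad\forall i\in I,\ \forall y_i\in D_i. \tag{SEP}$$

Without compactness, the natural substitute for a solution is an *$\varepsilon$-equilibrium point*, defined by

$$f_i(\bar x,y_i)\ge-\varepsilon\, d_i(\bar x_i,y_i),\quad\forall i\in I,\ \forall y_i\in D_i.$$

For one player, such points exist under a triangle inequality. This is the form of Ekeland's principle [8] given by Oettli and Théra [13] and by Bianchi, Kassay and Pini [4]. The latter paper also treats finite systems, in order to obtain equilibria without convexity, and assumes

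$$f_i(x,x_i)=0,\qquad f_i(z,x_i)\le f_i(z,y_i)+f_i(y,x_i).$$

However, taking $y_i=z_i$ and then exchanging $y$ and $z$ gives $f_i(z,\cdot)=f_i(y,\cdot)$. Thus the players do not interact. Later papers weaken the triangle inequality and consider countable systems and quasi-equilibrium problems [2,5,7]. As far as we know, their results on systems still rest on a lower estimate of $f_i$ that involves player $i$ alone.

For interacting players some cycle condition is needed, as matching pennies shows. We use the one of Monderer and Shapley [11]. With finitely many players it provides a potential, to which Ekeland's theorem can be applied, but the resulting estimates grow with the number of players. With infinitely many players the potential is a divergent series. Babichenko and Tamuz [3] obtain equilibria of such games by a compactness argument. They also prove convergence of improvement paths under growth conditions on the graph; see [6] for a related use of slowly varying weights, and [12] for unimodular random graphs. Such weights do not directly handle non-Lipschitz couplings, because an error of order $\omega(t)$ cannot then be absorbed by $\varepsilon t$ for small $t$.

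In this paper we decide when Ekeland's principle survives the coupling. We work with the systems of Definition 2.1, which combine the cycle condition, a graph of bounded degree and a sublinear modulus $\omega$. The principle holds for all of them exactly when the graph and the modulus have a Liouville property (Theorems 2.1 and 4.1). We identify this property with $p$-parabolicity when $\omega(t)=Lt^{1-1/p}$ (Theorem 4.2), and with an Osgood condition for concave moduli on lattices (Theorem 4.3). For example, with $\frac12$-Hölder couplings the principle is true on $\mathbb Z^2$ and false on $\mathbb Z^3$. In the Euclidean setting of [4], the same geometry determines the sharp localization of $\varepsilon$-equilibria for Hölder couplings (Theorem 3.1).

Several ingredients are classical: the comparison of minimizers by cutting and pasting, Caccioppoli estimates and $p$-capacity [1,15], the max-flow min-cut theorem [10], Wald's game of naming the larger integer [14], and the flow of Pólya's urn [9].

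## 2. Ekeland's principle for coupled systems

Throughout, $G=(I,E)$ is a connected graph with degrees at most $\Delta\ge1$, and $i\sim j$ denotes adjacency. We fix finite sets $I_1\subseteq I_2\subseteq\cdots$ with union $I$. For $S\subseteq I$, let $\partial S$ be the set of pairs $(i,j)$ with $i\in S$, $j\notin S$, $i\sim j$. The point that equals $y$ on $S$ and $x$ elsewhere is written $(y_S,x)$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to0$ as $t\to\infty$. This includes $Lt^\alpha$ for $0<\alpha<1$ and $L\min\{t,1\}$, but not $Lt$.

**Definition 2.1.** The family $(f_i)_{i\in I}$ is an *$\omega$-system* on $G$ if:

(i) $f_i(x,\cdot)$ is lower semicontinuous and bounded below, for all $i$ and $x$;

(ii) $\sum_{k=1}^nf_{i_k}(x^{k-1},x^k_{i_k})=0$ whenever $x^n=x^0$ and each $x^k$ differs from $x^{k-1}$ at most in the coordinate $i_k$;

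(iii) whenever $x_i=x_i'$,
$$|f_i(x,y_i)-f_i(x',y_i)|\le\sum_{j\sim i}\omega\big(\min\{d_i(x_i,y_i),d_j(x_j,x_j')\}\big).$$

**Example 2.1.** Take functions $g_i$ on $D_i$ and, for each edge $e=\{i,j\}$, a function $J_e$ on $D_i\times D_j$, all lower semicontinuous and bounded below. Let $f_i(x,y_i)$ be the change in $g_i+\sum_{e\ni i}J_e$ when $x_i$ is replaced by $y_i$. Then (i) and (ii) hold. Condition (iii) holds if

$$|J_e(a,b)-J_e(a',b)-J_e(a,b')+J_e(a',b')|\le\omega\big(\min\{d_i(a,a'),d_j(b,b')\}\big), \tag{2.1}$$

and in particular if $J_e$ has modulus $\omega/2$ in each variable.

Write $x\approx y$ if $x$ and $y$ differ in finitely many coordinates. In that case put $d(x,y)=\sum_id_i(x_i,y_i)$, and let $f(x,y)$ be the sum of the $f_i$ along any path of unilateral moves from $x$ to $y$. By (ii), this sum does not depend on the path, $f_i(x,x_i)=0$, and

$$f(x,z)=f(x,y)+f(y,z).$$

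We call $x$ *$\varepsilon$-stable on $\Lambda\subseteq I$* if $f(x,y)\ge-\varepsilon d(x,y)$ for every $y\approx x$ that agrees with $x$ outside $\Lambda$. For $\Lambda=I$ we simply say *$\varepsilon$-stable*. An $\varepsilon$-stable point is an $\varepsilon$-equilibrium point.

For $u:I\to[0,\infty)$ and finite $S$, set

$$W(u,S)=\sum_{(i,j)\in\partial S}\omega(\min\{u_i,u_j\}).$$

**Definition 2.2.** Let $h>0$. The function $u$ is *$h$-expanding on $\Lambda$* if

$$h\sum_{i\in S}u_i\le W(u,S)\quad\text{for every finite }S\subseteq\Lambda.$$

The pair $(G,\omega)$ has *property* (L) if, for every $h>0$, the only function that is $h$-expanding on $I$ is $u=0$.

Singletons give $hu_i\le\Delta\omega(u_i)$. Hence a function that is $h$-expanding on $\Lambda$ is bounded there by a constant depending only on $h,\Delta,\omega$.

**Theorem 2.1.** *Assume* (L), *and let $(f_i)$ be an $\omega$-system on $G$. For every $x^0\in D$ and $0<\varepsilon'<\varepsilon$ there is $\bar x\in D$ such that, with $u_i=d_i(x_i^0,\bar x_i)$,*

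$$f\big(x^0,(\bar x_S,x^0)\big)+\varepsilon'\sum_{i\in S}u_i\le W(u,S)\quad\text{for every finite }S, \tag{2.2}$$

$$f(\bar x,y)+\varepsilon d(\bar x,y)>0\quad\text{for every }y\approx\bar x,\ y\ne\bar x. \tag{2.3}$$

We need three lemmas.

**Lemma 2.1.** *Let $S$ be finite, $x,y\in D$, and $u_i=d_i(x_i,y_i)$.*

(a) *If $x'$ agrees with $x$ on $S$, then*
$$\big|f(x,(y_S,x))-f(x',(y_S,x'))\big|\le\sum_{(i,j)\in\partial S}\omega\big(\min\{u_i,d_j(x_j,x_j')\}\big).$$

(b) $f(x,(y_S,x))+f(y,(x_S,y))\le W(u,S)$.

(c) $f(x,(y_S,x))\ge\sum_{i\in S}\big[f_i(x,y_i)-\Delta\omega(u_i)\big]$.

(d) *The function $f(x,(y_S,x))$ is lower semicontinuous in $y_S$, and upper semicontinuous in $x$ for the product topology.*

**Proof.** Move the players of $S$ one at a time, in the same order from $x$ and from $x'$. The two current points always agree on $S$, so (iii) gives (a). Taking $x'=(x_S,y)$ and using $f(x',y)=-f(y,x')$ gives (b). Comparing the move of player $i$ with $f_i(x,y_i)$ by (iii) gives (c).

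For $z=(z_S,x)$ we have

$$f(x,(y_S,x))-f(x,z)=f(z,(y_S,z)).$$

By (c) and (i), the right side has nonnegative lower limit as $y_S\to z_S$. This proves the first part of (d).

Now let $x^n\to x$ coordinatewise, and put $z^n=(x_S,x^n)$. Then

$$f(x^n,(y_S,x^n))=f(z^n,(y_S,z^n))-f(z^n,(x_S^n,z^n)).$$

By (a), the right side equals $f(x,(y_S,x))-f(x,(x^n_S,x))+o(1)$. The subtracted term has nonnegative lower limit by the first part. □

**Lemma 2.2.** *Let $x\in D$, $a\ge0$, $h>0$, and let $\Lambda$ be finite. There is a point $x'$, equal to $x$ outside $\Lambda$ and $(a+3h)$-stable on $\Lambda$, such that $u_i=d_i(x_i,x_i')$ satisfies*

$$f(x,(x_S',x))+(a+h)\sum_{i\in S}u_i\le W(u,S),\quad\forall S\subseteq\Lambda. \tag{2.4}$$

*In particular, if $x$ is $a$-stable on $\Lambda_0\subseteq\Lambda$, then $u$ is $h$-expanding on $\Lambda_0$.*

**Proof.** On the complete metric space of points that agree with $x$ outside $\Lambda$, consider

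$$K(y)=f(x,y)+(a+2h)d(x,y).$$

By Lemma 2.1(c),(d) and the sublinearity of $\omega$, this function is lower semicontinuous and bounded below. Ekeland's theorem [8] gives $x'$ with

$$K(y)\ge K(x')-h\,d(x',y)\quad\text{for all }y.$$

The triangle inequality for $d$ shows that $x'$ is $(a+3h)$-stable on $\Lambda$. Choosing $y=(x_S,x')$ gives

$$f(x',(x_S,x'))\ge(a+h)\sum_{i\in S}u_i,$$

and (2.4) follows from Lemma 2.1(b). Under the last assumption, $f(x,(x'_S,x))\ge-a\sum_Su_i$ for $S\subseteq\Lambda_0$. □

**Lemma 2.3.** *Assume* (L). *Given $h,\tau>0$ and a finite set $F$, there is a finite $\Lambda\supseteq F$ such that every function that is $h$-expanding on $\Lambda$ is smaller than $\tau$ on $F$.*

**Proof.** Otherwise there are functions $u^n$, $h$-expanding on $I_n\cup F$, with $\max_Fu^n\ge\tau$. They are uniformly bounded on these sets, so a subsequence converges pointwise. Since $\omega$ is continuous, the limit is $h$-expanding on $I$. It is nonzero, contrary to (L). □

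**Proof of Theorem 2.1.** *Step 1: every $\omega$-system has an $\eta$-stable point, for every $\eta>0$.*

Put $a_n=\eta(1-2^{-n})$ and $h_n=(a_{n+1}-a_n)/3$. Let $\Lambda_0=\emptyset$. For $n\ge1$, obtain $\Lambda_n$ from Lemma 2.3 with the data $h_n,2^{-n},I_n$, and enlarge these sets so that they increase.

Start from any point $z^0$. Given $z^n$, which is $a_n$-stable on $\Lambda_n$, apply Lemma 2.2 on $\Lambda_{n+1}$ with $a=a_n$ and $h=h_n$. The resulting point $z^{n+1}$ is $a_{n+1}$-stable on $\Lambda_{n+1}$, and its displacement from $z^n$ is $h_n$-expanding on $\Lambda_n$. Therefore

$$d_i(z_i^n,z_i^{n+1})<2^{-n},\quad\forall i\in I_n,\ n\ge1.$$

By completeness, $z^n$ converges coordinatewise to a point $z$. For finite $S$, Lemma 2.1(d) yields

$$f(z,(y_S,z))\ge\limsup_nf(z^n,(y_S,z^n))\ge-\eta\sum_{i\in S}d_i(z_i,y_i).$$

*Step 2: localization.* Put $\eta=(\varepsilon-\varepsilon')/3$ and $a=\varepsilon'+\eta$. The functions

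$$\tilde f_i(x,y_i)=f_i(x,y_i)+a\big[d_i(x_i^0,y_i)-d_i(x_i^0,x_i)\big]$$

form an $\omega$-system. Let $\bar x$ be an $\eta$-stable point of this system. Then $f(\bar x,y)\ge-(a+\eta)d(\bar x,y)$ for $y\approx\bar x$, which gives (2.3) because $a+\eta<\varepsilon$. Testing the stability with $y=(x_S^0,\bar x)$ gives

$$f(\bar x,(x^0_S,\bar x))\ge\varepsilon'\sum_{i\in S}u_i.$$

Lemma 2.1(b) now gives (2.2). □

**Remark 2.1.** An $\varepsilon$-equilibrium point of $(f_i)$ is also one for any pointwise larger family. Under the hypotheses of [4, Theorem 2.2], the functions $g_i=f_i(x^0,\cdot)$ satisfy $f_i(x,y_i)\ge g_i(y_i)-g_i(x_i)$, with equality at $x=x^0$. That theorem therefore corresponds to $\omega\equiv0$, for which (L) is automatic; the only loss is that $\varepsilon'$ replaces $\varepsilon$ in (2.2).

## 3. Equilibria on compact sets and on Euclidean sets

When closed balls are compact, existence does not depend on the graph.

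**Proposition 3.1.** *If the closed balls of every $D_i$ are compact, the conclusion of Theorem 2.1 holds without* (L).

**Proof.** Only Step 1 used (L). Fix $z\in D$ and apply Lemma 2.2 with $x=z$, $a=0$, $h=\eta/3$ and $\Lambda=I_n$. We obtain points $z^n$ that are $\eta$-stable on $I_n$. For $i\in I_n$, inequality (2.4) gives

$$\inf f_i(z,\cdot)+h\,d_i(z_i,z_i^n)\le\Delta\omega\big(d_i(z_i,z_i^n)\big).$$

So each sequence $(z^n_i)_n$ is bounded. A subsequence of $(z^n)$ converges coordinatewise, and its limit is $\eta$-stable by Lemma 2.1(d). □

The graph does govern the location of the equilibria, even for finite systems on finite sets. In the rest of this section,

$$1<p<\infty,\qquad q=\frac p{p-1},\qquad\omega(t)=Lt^{1/q},\qquad L>0.$$

For $\varphi:I\to\mathbb R$, let $\mathcal E(\varphi)=\sum_{\{i,j\}\in E}|\varphi_i-\varphi_j|^p$. Given $\varepsilon>0$, $\delta\ge0$ and $o\in I$, put $\kappa=L^p\varepsilon^{1-p}$ and

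$$\operatorname{Cap}_\delta(o)=\inf\Big\{\delta\sum_i|\varphi_i|^p+\kappa\,\mathcal E(\varphi):\ \varphi\text{ finitely supported},\ \varphi_o=1\Big\}.$$

The graph is *$p$-parabolic* if $\operatorname{Cap}_0(o)=0$ for every $o$. This does not depend on $\kappa$. For $p=2$ it is equivalent to recurrence of the simple random walk [10, Chapter 2].

**Definition 3.1.** A point $x^0$ is *$\delta$-optimal* if

$$f(x^0,y)\ge-\delta\,\#\{i:y_i\ne x_i^0\},\quad\forall y\approx x^0.$$

**Theorem 3.1.** *There are constants $c_0,C_0>0$, depending only on $p$ and $\Delta$, such that the following hold for all $\delta,\varepsilon>0$.*

(a) *Consider an $\omega$-system with a $\delta$-optimal point $x^0$. Assume that $G$ is $p$-parabolic, or that all closed balls of the $D_i$ are compact. Then there is an $\varepsilon$-stable point $\bar x$ with*
$$\varepsilon\,d_o(x_o^0,\bar x_o)\le C_0\operatorname{Cap}_\delta(o),\quad\forall o\in I.$$

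(b) *For every $G$ and $o\in I$, there is an $\omega$-system on two-point sets $D_i\subset\mathbb R$, with a $\delta$-optimal point $x^0$, all of whose $\varepsilon$-equilibrium points satisfy*
$$\varepsilon\,d_o(x_o^0,\bar x_o)\ge c_0\operatorname{Cap}_\delta(o).$$

The two parts rest on the next two lemmas.

**Lemma 3.1.** *Let $h>0$, $\delta\ge0$, and let $u\ge0$ satisfy $h\sum_Su_i\le\delta|S|+W(u,S)$ for all finite $S$. Then every finitely supported $\varphi\ge0$ satisfies*

$$h\sum_i\varphi_i^pu_i\le p\,\delta\sum_i\varphi_i^p+p^p\Delta^{p-1}L^ph^{1-p}\mathcal E(\varphi).$$

*In particular, if $G$ is $p$-parabolic, then* (L) *holds.*

**Proof.** Put $A=\sum_i\varphi_i^pu_i$. Apply the hypothesis to $S=\{\varphi^p>t\}$ and integrate over $t>0$:

$$hA\le\delta\sum_i\varphi_i^p+L\sum_{\{i,j\}\in E}|\varphi_i^p-\varphi_j^p|\min\{u_i,u_j\}^{1/q}.$$

With $m_{ij}=\max\{\varphi_i,\varphi_j\}$, we have

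$$|\varphi_i^p-\varphi_j^p|\le p\,m_{ij}^{p/q}|\varphi_i-\varphi_j|,\qquad\sum_{\{i,j\}\in E}m_{ij}^p\min\{u_i,u_j\}\le\Delta A.$$

By the inequalities of Hölder and Young, the edge term is at most

$$pL\,\mathcal E(\varphi)^{1/p}(\Delta A)^{1/q}\le\frac{hA}q+p^{p-1}\Delta^{p-1}L^ph^{1-p}\mathcal E(\varphi).$$

Absorbing $hA/q$ proves the estimate. For the last assertion, take $\delta=0$ and $\varphi_o=1$, and note that $\mathcal E(|\varphi|)\le\mathcal E(\varphi)$. □

**Lemma 3.2.** *There is $c_0=c_0(p,\Delta)>0$ with the following property. For $\delta,\varepsilon>0$ and $o\in I$, one can orient some of the edges without creating a directed cycle, and choose numbers $u_i>0$ and $\theta_{ij}\in(0,\kappa]$ for $i\to j$, so that*

$$2\varepsilon u_i=\delta+\sum_{j:\,i\to j}\theta_{ij}-\sum_{k:\,k\to i}\theta_{ki},\qquad\theta_{ij}\le\omega(\min\{u_i,u_j\}), \tag{3.1}$$

*and $\varepsilon u_o\ge c_0\operatorname{Cap}_\delta(o)$. Moreover, only finitely many $\theta_{ij}$ exceed any given positive number.*

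**Proof.** The functional defining $\operatorname{Cap}_\delta(o)$ is continuous, convex and coercive on $\ell^p(I)$. It has a minimizer $g$ subject to $g_o=1$, with value $\operatorname{Cap}_\delta(o)$. By truncation we may assume $0\le g\le1$.

Orient $i\to j$ if $i\sim j$ and $t_{ij}:=g_i-g_j>0$. No directed cycle arises, and no edge enters $o$. Put

$$\rho_{ij}=\kappa t_{ij}^{p-1},\qquad O_i=\sum_{j:\,i\to j}\rho_{ij},\qquad P_i=\kappa\sum_{j:\,i\to j}t_{ij}^p.$$

The first-order conditions give

$$\sum_{k:\,k\to i}\rho_{ki}=O_i+\delta g_i^{p-1}\quad(i\ne o),\qquad\operatorname{Cap}_\delta(o)=O_o+\delta. \tag{3.2}$$

The second identity follows by differentiating the functional at $g$ in the direction $g$ and using the first.

Let $K=(2\Delta)^q$. We claim that every oriented edge $e$ with endpoint $i$ satisfies

$$\kappa t_e^p\le K(\delta+P_i). \tag{3.3}$$

This is clear if $e$ leaves $i$. If $e$ enters $i$, then $\kappa t_e^{p-1}\le O_i+\delta$ by (3.2). So either $\kappa t_e^{p-1}\le2\delta$, or some outgoing edge has $t_{ij}^{p-1}\ge t_e^{p-1}/(2\Delta)$. Since $t_e\le1$, both cases give (3.3).

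Choose $c\in(0,\frac12]$ with $4Kc^{q-1}\le1$, and set

$$\theta_{ij}=\frac c2(2-g_j)\rho_{ij}.$$

Then $c\rho_{ij}/2\le\theta_{ij}\le c\rho_{ij}\le\kappa$, and $\theta_{ij}$ vanishes at infinity because $g\in\ell^p(I)$. Define $u_i$ by the identity in (3.1). For $i\ne o$, (3.2) gives

$$2\varepsilon u_i=\delta+\frac c2\big[P_i-(2-g_i)\delta g_i^{p-1}\big]\ge\frac c2(\delta+P_i).$$

At $o$ we have

$$2\varepsilon u_o\ge\frac c2(\delta+O_o)=\frac c2\operatorname{Cap}_\delta(o)\ge\frac c2(\delta+P_o).$$

Thus we may take $c_0=c/4$. Finally, $\varepsilon(\kappa/L)^q=\kappa$. For an oriented edge $e$ with endpoint $i$, (3.3) therefore yields

$$\varepsilon(\theta_e/L)^q\le c^q\kappa t_e^p\le c^qK(\delta+P_i)\le4Kc^{q-1}\varepsilon u_i\le\varepsilon u_i.$$

This is the inequality in (3.1). □

**Proof of Theorem 3.1.** (a) Use Theorem 2.1 together with Lemma 3.1, or use Proposition 3.1, with $\varepsilon'=\varepsilon/2$. By (2.2) and $\delta$-optimality, the displacement satisfies the hypothesis of Lemma 3.1 with $h=\varepsilon/2$. The claim follows with $C_0=(2p)^p\Delta^{p-1}$.

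(b) Take $u$ and $\theta$ from Lemma 3.2. Let $D_i=\{0,u_i\}$ and write $s_i=x_i/u_i$. In Example 2.1, choose $g_i=-\delta s_i$, put

$$J_{\{i,j\}}=\theta_{ij}s_j(1-s_i)\quad\text{for }i\to j,$$

and put $J_e=0$ on the other edges. Condition (2.1) follows from (3.1). The interactions are nonnegative and vanish at $x^0=0$, so $x^0$ is $\delta$-optimal.

Let $\bar x$ be an $\varepsilon$-equilibrium point, and let $Z=\{i:\bar x_i=0\}$. For $i\in Z$,

$$-\varepsilon u_i\le f_i(\bar x,u_i)\le-\delta-\sum_{j\notin Z:\,i\to j}\theta_{ij}+\sum_{k:\,k\to i}\theta_{ki}. \tag{3.4}$$

Along any sequence of distinct vertices, the left side tends to $-\delta/2$ and the right side to $-\delta$. Hence $Z$ is finite. If $Z$ were nonempty, it would contain a vertex $i$ with no outgoing edge into $Z$. The right side of (3.4) would then equal $-2\varepsilon u_i$, which is impossible. Thus $Z=\emptyset$ and $\bar x_o=u_o$. □

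**Remark 3.1.** As $\delta\downarrow0$, $\operatorname{Cap}_\delta(o)$ decreases to $\operatorname{Cap}_0(o)$. So the worst-case displacement of each player tends to zero with $\delta$ if and only if $G$ is $p$-parabolic.

Suppose that $G$ is a subgraph of $\mathbb Z^N$, $p>N$ and $\delta\le\kappa$. The test function $\varphi_i=(1-\|i-o\|_1/R)_+$, with $R=(\kappa/\delta)^{1/p}$, turns Theorem 3.1(a) into

$$\sup_id_i(x_i^0,\bar x_i)\le C(p,N)\,\varepsilon^{-1}\kappa^{N/p}\delta^{1-N/p}.$$

This is a bound in the Chebyshev distance used in [4], and it does not depend on the number of players.

## 4. Equilibria on noncompact sets

We now show that (L) is necessary. By Proposition 3.1, a counterexample cannot use closed subsets of Euclidean spaces. Bounded subsets of a Hilbert space are enough.

**Theorem 4.1.** *For every modulus $\omega$, the following are equivalent:*

(a) *$(G,\omega)$ has property* (L);

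(b) *the conclusion of Theorem 2.1 holds for every $\omega$-system on $G$;*

(c) *every $\omega$-system on $G$ whose sets $D_i$ are closed bounded subsets of $\ell^2$ has an $\varepsilon$-equilibrium point for every $\varepsilon>0$.*

**Proof.** Only (c)⇒(a) remains. Let $u\ne0$ be $h$-expanding on $I$. We first find numbers $\theta_{ij}=-\theta_{ji}$, for $i\sim j$, such that

$$|\theta_{ij}|\le\omega(\min\{u_i,u_j\}),\qquad\sum_{j\sim i}\theta_{ij}\ge hu_i. \tag{4.1}$$

Identify all vertices outside $I_n$ to a sink. Join a new source to each $i\in I_n$ by an edge of capacity $hu_i$, and give each edge $\{i,j\}$ of $G$ the capacity $\omega(\min\{u_i,u_j\})$. The cut determined by $S\subseteq I_n$ has capacity

$$h\sum_{i\in I_n\setminus S}u_i+W(u,S)\ge h\sum_{i\in I_n}u_i.$$

By the max-flow min-cut theorem, some flow saturates all edges leaving the source. It satisfies (4.1) on $I_n$. A pointwise subsequential limit of these flows satisfies (4.1) everywhere.

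Let $(e_n)$ be the standard basis of $\ell^2$, and put

$$D_i=\{u_ie_n/\sqrt2:n\in\mathbb N\}.$$

If $u_i>0$, distinct points of $D_i$ are at distance $u_i$, and we write $n_i$ for the index of $x_i$. If $u_i=0$, then $D_i$ is a singleton and $\theta_{ij}=0$ for all $j\sim i$. In Example 2.1, take $g_i=0$, put

$$J_{\{i,j\}}=\theta_{ij}\,\mathbf 1[n_i\le n_j]\quad\text{when }\theta_{ij}>0,$$

and put $J_e=0$ on the other edges. The indicator is monotone in $n_i$, so its mixed differences have absolute value at most $1$. They vanish unless both variables change. Hence (2.1) holds.

Given $x\in D$, choose a player $i$ whose index is smallest among the players with $u_i>0$. Every interaction with $\theta_{ij}>0$ then takes the value $\theta_{ij}$. Let $y_i$ have an index larger than $n_i$ and than the indices of all neighbours of $i$. These interactions drop to zero, while each interaction with $\theta_{ji}>0$ increases by at most $\theta_{ji}$. Therefore

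$$f_i(x,y_i)\le-\sum_{j\sim i}\theta_{ij}\le-hu_i=-h\,d_i(x_i,y_i).$$

No $\varepsilon$-equilibrium point exists for $\varepsilon<h$. □

We say that *Ekeland's principle holds for $(G,\omega)$* when these equivalent conditions are satisfied.

**Theorem 4.2.** *Let $1<p<\infty$, $L>0$ and $\omega(t)=Lt^{1-1/p}$. Ekeland's principle holds for $(G,\omega)$ if and only if $G$ is $p$-parabolic. In particular, it holds for $\omega(t)=L\sqrt t$ if and only if the simple random walk on $G$ is recurrent.*

**Proof.** Sufficiency follows from Lemma 3.1. Conversely, fix $\varepsilon>0$ and suppose that $\operatorname{Cap}_0(o)>0$. Let $u^\delta$ be given by Lemma 3.2. Summing (3.1) over a finite set $S$ gives

$$2\varepsilon\sum_{i\in S}u_i^\delta\le\delta|S|+W(u^\delta,S).$$

Moreover, $2\varepsilon u_i^\delta\le\delta+\Delta\kappa$ and $\varepsilon u_o^\delta\ge c_0\operatorname{Cap}_0(o)$. A pointwise subsequential limit as $\delta\to0$ is nonzero and $2\varepsilon$-expanding on $I$. Thus (L) fails. □

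On lattices we can treat every concave modulus. Below, $B_r$ is the ball of radius $r$ about a fixed vertex of $G$.

**Theorem 4.3.** *Let $\omega\not\equiv0$ be a concave modulus, let $N>1$, and assume that $|B_r|\le Kr^N$ for some $K$ and all $r\ge1$. If*

$$\int_0^1\frac{dt}{\omega(t)^{N/(N-1)}}=\infty, \tag{4.2}$$

*then Ekeland's principle holds for $(G,\omega)$. For $G=\mathbb Z^N$, $N\ge2$, condition* (4.2) *is also necessary.*

**Proof.** Put $\gamma=N/(N-1)$ and $s_*=\omega(1)$. For $0<s\le s_*$, let $\psi(s)=\min\{t:\omega(t)\ge s\}$. By Fubini's theorem,

$$\int_0^{s_*}\psi(s)s^{-1-\gamma}\,ds=\frac1\gamma\int_0^1\big(\omega(t)^{-\gamma}-s_*^{-\gamma}\big)\,dt. \tag{4.3}$$

*Sufficiency.* Let $u\ne0$ be $h$-expanding on $I$; we show that (4.3) is finite. Put

$$R_k=2^k,\qquad U_k=\sum_{i\in B_{R_k}}u_i,\qquad K'=2^NK,\qquad t_k=\frac{U_{k+1}-U_k}{K'R_k^N}.$$

Apply Definition 2.2 to $B_r$ for the integers $R_k\le r<R_{k+1}$, and add the inequalities. By concavity and $\omega(0)=0$,

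$$hR_kU_k\le\Delta\sum_{j\in B_{R_{k+1}}\setminus B_{R_k}}\omega(u_j)\le\Delta K'R_k^N\omega(t_k).$$

In other words,

$$s_k:=\frac{hU_k}{\Delta K'R_k^{N-1}}\le\omega(t_k).$$

Since $u$ is bounded, so are $(t_k)$ and $(s_k)$. Thus $U_{k+1}=O(R_k^{N-1})$, which gives $t_k\to0$ and then $s_k\to0$.

For all $k\ge k_1$, say, we have $0<s_k\le s_*$ and $\psi(s_k)\le t_k$. If $s_{k+1}<s_k$, then

$$\int_{s_{k+1}}^{s_k}\psi(s)s^{-1-\gamma}\,ds\le\frac{t_k}{\gamma s_{k+1}^\gamma}=C\,\frac{U_{k+1}-U_k}{U_{k+1}^\gamma}\le C\int_{U_k}^{U_{k+1}}\tau^{-\gamma}\,d\tau,$$

where $C$ does not depend on $k$, because $(N-1)\gamma=N$. If $s_{k+1}\ge s_k$, the first integral is nonpositive, so it is again bounded by the last expression. Summing over $k\ge k_1$ gives

$$\int_0^{s_{k_1}}\psi(s)s^{-1-\gamma}\,ds\le C\int_{U_{k_1}}^\infty\tau^{-\gamma}\,d\tau<\infty.$$

*Necessity.* Let $G=\mathbb Z^N$ and assume that (4.3) is finite. Level $r$ of the nonnegative orthant, where the coordinates add up to $r$, has $n_r=\binom{r+N-1}{N-1}$ points. The numbers $v_r=\psi(s_*/n_r)$ are positive and nonincreasing. For $r\ge1$,

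$$\int_{s_*/n_r}^{s_*/n_{r-1}}\psi(s)s^{-1-\gamma}\,ds\ge\frac{v_r(n_r^\gamma-n_{r-1}^\gamma)}{\gamma s_*^\gamma}\ge c\,n_rv_r,$$

with $c>0$ independent of $r$. Here we used $n_{r-1}/n_r=r/(r+N-1)$ and $n_r\asymp r^{N-1}$. Hence $\sum_rn_rv_r<\infty$. Choose $h>0$ so that

$$m_r:=h\sum_{k=0}^rn_kv_k\le s_*\quad\text{for all }r,$$

and put $m_{-1}=0$.

From a point $z$ of level $r$, send to $z+e_l$, $1\le l\le N$, the amount

$$m_r\,\frac{z_l+1}{(r+N)n_r}.$$

This is the flow of Pólya's urn [9], multiplied by $m_r$. A point of level $r$ sends $m_r/n_r$ and receives $m_{r-1}/n_r$, so its net outflow is $hv_r$. An edge between levels $r$ and $r+1$ carries at most $m_r/n_{r+1}\le\omega(v_{r+1})$.

Thus (4.1) holds for the function $u$ that equals $v_r$ on level $r$ and vanishes outside the orthant. Summing (4.1) over finite sets shows that $u$ is $h$-expanding, so (L) fails. □

**Remark 4.1.** On $\mathbb Z^N$, $N\ge2$, the principle holds for $Lt^\alpha$, $0<\alpha<1$, exactly when $\alpha\ge1-1/N$. On $\mathbb Z^2$ it holds for concave moduli equal to $\sqrt{t\log(1/t)}$ near zero, and fails for those equal to $\sqrt t\,\log(1/t)$ near zero.

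Finally, the method applies to approximate Nash equilibria on sets with no topology. Call a nonempty set $A\subseteq I$ *nonamenable* if there is $h>0$ such that every finite $S\subseteq A$ is joined to $A\setminus S$ by at least $h|S|$ edges.

**Corollary 4.1.** *Fix $L>0$. Consider all families $(f_i)$ on arbitrary nonempty sets $D_i$ that satisfy Definition* 2.1(ii), *have each $f_i(x,\cdot)$ bounded below, and obey*

$$|f_i(x,y_i)-f_i(x',y_i)|\le L\,\#\{j\sim i:x_j\ne x_j'\}\quad\text{whenever }x_i=x_i'.$$

*The following are equivalent:*

(a) *for every such family and every $\varepsilon>0$, there is $\bar x$ with $f_i(\bar x,y_i)\ge-\varepsilon$ for all $i$ and $y_i$;*

(b) *$G$ has no nonamenable subset.*

**Proof.** Give each $D_i$ the discrete metric. The families in question are then the $\omega$-systems for $\omega(t)=L\min\{t,1\}$. The indicator of a nonempty set $A$ is $h$-expanding on $I$ for some $h>0$ exactly when $A$ is nonamenable.

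Assume (b). All displacements in Step 1 of Theorem 2.1 are indicators, and pointwise limits of indicators are indicators. So Lemma 2.3 holds for these functions, and Step 1 gives (a).

If $A$ is nonamenable, apply the construction of Theorem 4.1 to $u=\mathbf 1_A$. Its metrics take only the values $0$ and $1$, and it violates (a) for small $\varepsilon$. □
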